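# Repairable Multiple Descriptions at Minimum Storage and the Lovász Theta Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is stored on $n$ servers. Certain sets of $k$ servers must reproduce it with distortion $D$ and must be able to repair all the others. We ask how well smaller sets can reproduce the source when the servers hold no more bits than an ordinary erasure code would need. For squared error and any memoryless source of finite variance, we show that the distortions are constrained by the Lovász theta body of a graph determined by the repair requirements. For a Gaussian source this bound is attained up to a gap that is exponentially small in the rate of a server. It is therefore the exact region in the limit where $D\to0$, or where the amount of other data on the servers grows. In the second limit we also find a single-letter region for every finite-alphabet source and distortion measure. When any $k$ servers can repair and the squared-error constraints are symmetric, the solution is exact at every rate, and systematic striping is optimum. For other repair requirements, the best codes beat time sharing by an unbounded factor.

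## I. Introduction

An $(n,k)$ erasure code lets any $k$ servers recover a file and rebuild the servers that have failed [2]. It uses the least possible storage, but it promises nothing to a user who reaches fewer than $k$ servers. Multiple description coding [3] gives such a user a coarser version of the source. Høst-Madsen, Yang, Kim and Lee [1] combined the two requirements and asked how much must be stored. They solved the Gaussian problem with two servers and a repair server. For $n$ servers they gave achievable rates and left optimality open.

We consider the question of when the combination costs nothing: which distortions $D_S$, one for each set $S$ of servers, can be offered with the storage of a plain erasure code? We allow an arbitrary family of $k$-sets to be responsible for recovery and repair, and we allow the servers to hold other data as well. The results are as follows.

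1. Under squared error, for every source of finite variance, the distortions must satisfy a semidefinite constraint given by the theta body of an explicit graph. For a Gaussian source this is the only constraint in the limit of large server rates (Theorem 5).
2. For finite alphabets and arbitrary distortion measures, the region has a single-letter description in the limit where the amount of other data grows (Theorem 6).
3. If any $k$ servers can repair, and the squared error $D_j$ depends only on the number $j<k$ of servers, then no limit is needed. For a source of unit variance the condition is $D_j\ge 1-\frac jn(1-D)$ for all $j$ (Corollary 7). The case $k=n-1$ is the distributed repair problem of [1].

For two descriptions without repair, this operating point is known as *no excess rate*. Ozarow's region [4] gives the Gaussian constraint $D_1+D_2\ge1+D$, and Ahlswede [5] solved the problem for general sources. For more descriptions, the Gaussian problem has solutions for two levels of receivers [7] and for individual and central receivers [8], and there are general achievable rates [6] and constant-gap bounds [9]. These results do not determine what is possible below many overlapping sets that all have no excess rate. The closest work is by Ahmed and Wagner [10]. They imposed no excess rate on every $k$ out of $n$ descriptions of a binary source with erasure distortion. For average distortion they proved that systematic coding gives the best single description for a range of $(n,k)$.

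Our converse follows the plan of Ahlswede's wringing argument [5]: a little side information makes nearly independent descriptions behave as independent ones. We obtain the side information by the copying device of Zhang and Yeung [14] and an increment argument of the kind used for hypergraph regularity [15], [16]. The code uses additive secret sharing [18].

We call the servers *nodes*. We write $I_n=\{1,\ldots,n\}$ and $M_S=(M_i)_{i\in S}$. Logarithms are to base 2.

## II. Problem Description

Let $\mathcal B$ be a family of $k$-subsets of $I_n$ that covers $I_n$, with $k\ge2$. Its members are the *recovery sets*. Let $\mathcal S$ be the family of nonempty proper subsets of recovery sets.

The source $X^l$ is i.i.d. with rate-distortion function $R(D)$. We consider two settings.

- In the *quadratic setting*, $X$ is real with mean 0 and variance 1, all distortions are squared errors, and $0<D<1$.
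- In the *finite setting*, the source and reproduction alphabets are finite. The recovery sets use a distortion measure $d$, and $S\in\mathcal S$ uses $d_S$. All measures are finite-valued, and $D$ is at least the smallest attainable value of $E\,d$.

The nodes also store a file $F$, independent of $X^l$ and uniform on $\lceil2^{lR_f}\rceil$ values. The case $R_f=0$ is allowed.

Node $i$ stores $M_i=f_i(X^l,F)$, which takes at most $2^{l(R+o(1))}$ values. We put $M=M_{I_n}$. The tuple $(R,R_f,D,(D_S)_{S\in\mathcal S})$ is *achievable* if there is a sequence of codes such that, as $l\to\infty$:

1. for each $B\in\mathcal B$, the file $F$ and all $M_i$, $i\notin B$, can be computed from $M_B$ with error probability tending to zero (exact repair);
2. for each $B\in\mathcal B$, the source can be reproduced from $M_B$ with expected per-letter distortion at most $D+o(1)$;
3. for each $S\in\mathcal S$, it can be reproduced from $M_S$ with expected per-letter distortion at most $D_S+o(1)$.

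The set of achievable tuples is closed. Distributed repair in [1] is the case where $R_f=0$ and $\mathcal B$ consists of all $(n-1)$-subsets.

**Lemma 1.** *Every achievable tuple has $kR\ge R(D)+R_f$. If equality holds, then*

$$
\sum_{i\in B}H(M_i)-H(M_B)=o(l)\quad\text{for all }B\in\mathcal B, \tag{1}
$$

$$
I(X^l;M)\le lR(D)+o(l). \tag{2}
$$

*Proof.* Since $X^l$ and $F$ are independent, $I(X^l;M_J)+I(F;M_J)\le H(M_J)$ for every $J\subseteq I_n$. For $J=B$, Fano's inequality and the rate-distortion converse give

$$
l(R(D)+R_f)-o(l)\le H(M_B)\le\sum_{i\in B}H(M_i)\le lkR+o(l).
$$

This proves the bound and (1). Exact repair gives $H(M)\le H(M_B)+o(l)$, so the choice $J=I_n$ gives (2). ∎

We say that $(D_S)$ is *achievable at minimum storage* if it is achievable with

$$
R=\frac{R(D)+R_f}{k}. \tag{3}
$$

This is the rate used by compressing the source and applying a maximum distance separable (MDS) code.

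## III. Recovery from Two Nodes

We begin with $k=2$, where the result is easiest to describe. The recovery sets are the edges of a graph $G$ on the nodes, and the smaller sets are the single nodes. Write $D_i=1-(1-D)w_i$. Then $w_i$ is the fraction of the full reduction in distortion that node $i$ provides by itself.

By (1), adjacent nodes are nearly independent, so they cannot both know the same sample. The obvious strategy is time sharing, in which each sample is given to a stable set of $G$. The resulting vectors $w$ lie in the stable set polytope, the convex hull of the indicator vectors of stable sets. In the other direction, Ozarow's bound for a Gaussian source gives $w_i+w_j\le1$ on each edge. In general the answer lies strictly between the two.

The *theta body* $\mathrm{TH}(G)$ [11], [12] is the set of $w$ for which there are Euclidean vectors $\mathbf a$ and $\mathbf b_i$ with

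$$
|\mathbf a|\le1,\qquad \langle\mathbf a,\mathbf b_i\rangle=|\mathbf b_i|^2=w_i,\qquad \langle\mathbf b_i,\mathbf b_j\rangle=0\ \text{ for adjacent }i,j. \tag{4}
$$

This is a semidefinite condition on the Gram matrix. We can take $|\mathbf a|=1$ by adding an orthogonal component. By Bessel's inequality, the weights on any clique sum to at most one. The theta body contains the stable set polytope, and the two are equal exactly when $G$ is perfect [12].

**Corollary 2.** *Let $k=2$ and let the source be Gaussian, with squared error. If $(D_i)$ is achievable at minimum storage, then $D_i\ge1-(1-D)w_i$ for some $w\in\mathrm{TH}(G)$. Conversely, let $w\in\mathrm{TH}(G)$ and $q=\lfloor2^R\rfloor$, with $R$ as in (3). Then $D_i=1-(1-4/q)(1-D)w_i$ is achievable at minimum storage.*

This is a special case of Theorem 5 below. The idea is to let node $i$ store the projection of one Gaussian vector on $\mathbf b_i$. Adjacent nodes are then independent and waste no storage, while other pairs may be partly correlated.

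For five nodes on a ring, time sharing gives $\sum_iw_i\le2$, and the pairwise bounds allow $5/2$. The true supremum as $R\to\infty$ is Lovász's number $\sqrt5$ [11].

The gain can be much larger. Let $m$ be a multiple of 8 and label $n=2^m$ nodes by $x\in\{\pm1\}^m$. Join two nodes when their Hamming distance is $3m/4$. The vectors

$$
\mathbf a=(1,0,\ldots,0),\qquad \mathbf b_x=\tfrac13\big(1,\sqrt{2/m}\,x\big)
$$

satisfy (4) with $w_x=1/3$ for every node. By the theorem of Frankl and Rödl [13], a stable set in this graph has at most $n^{1-c}$ nodes, where $c>0$ is an absolute constant. Under time sharing the average of the $w_x$ is therefore at most $n^{-c}$.

## IV. General Recovery Sets

For $k>2$, a set of nodes can know something that none of its members knows. We use one auxiliary variable $V_T$ for each nonempty $T\subseteq I_n$, some of which may be constant. It is split into shares so that exactly the supersets of $T$ can read it directly. We write $V$ for all these variables and $V_{\subseteq S}=(V_T)_{T\subseteq S}$.

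**Proposition 3.** *In either setting, let $(X,\hat X,V)$ be jointly distributed, with $V_T$ uniform on $q_T$ values. Suppose that for each $B\in\mathcal B$ the variables $V_T$, $T\subseteq B$, are independent. Suppose also that $\hat X$ has distortion at most $D$, and that for each $S$ some function of $V_{\subseteq S}$ has distortion at most $D_S$. Then $(R,R_f,D,(D_S))$ is achievable if*

$$
kR\ge R_f+I(X;\hat X,V),\qquad R\ge\sum_{T\ni i}\log q_T\quad\text{for all }i.
$$

The proof is in Appendix A.

The difficulty in the converse is that (1) allows $o(l)$ bits of dependence, and so few bits can change a distortion by a constant. For example, they can tell a decoder which of two halves of the block a description refers to. We deal with this by giving such bits to all the decoders.

Consider a sequence of codes at minimum storage. Fix a free ultrafilter on the block lengths, and let $\operatorname{Lim}$ denote the limit along it. Every bounded sequence then has a limit. A *hint* is a sequence of finite-valued random variables $Q$, one for each $l$, such that $Q-M-X^l$ is a Markov chain and

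$$
\operatorname{Lim}\tfrac1l I(Q;M)=0 .
$$

**Lemma 4 (Resampling).** *Let $Q$ be a hint and $S\subseteq B\in\mathcal B$. Draw $M'_{B\setminus S}$ from the conditional law of $M_{B\setminus S}$ given $(M_S,Q)$, using fresh randomness. Then $(M_S,M'_{B\setminus S},Q)$ has the law of $(M_B,Q)$, and $Q'=(Q,M'_{B\setminus S})$ is a hint.*

*Proof.* The equality of laws and the Markov chain hold by construction. Moreover,

$$
\begin{aligned}
I(M'_{B\setminus S};M|Q)&=I(M_{B\setminus S};M_S|Q)\\
&\le\sum_{i\in B}H(M_i|Q)-H(M_B|Q)\\
&\le\sum_{i\in B}H(M_i)-H(M_B)+I(Q;M).
\end{aligned}
$$

Now use (1) and the chain rule. ∎

Let $G$ be the graph with vertex set $\mathcal S$ in which distinct sets $T,T'$ are adjacent when $T\cup T'$ is contained in a recovery set. For $w\in\mathrm{TH}(G)$ put

$$
w(S)=\sum_{\emptyset\ne T\subseteq S}w_T .
$$

Let $\Delta\le2^{n-1}$ be the largest number of sets in $\mathcal S$ that contain one node. We can now state the main result.

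**Theorem 5 (Squared error).** *Consider the quadratic setting, with any $\mathcal B$ and any $R_f\ge0$, and let $R$ be given by (3).*

*(a) For every source, if $(D_S)$ is achievable at minimum storage, then there is $w\in\mathrm{TH}(G)$ such that*

$$
D_S\ge1-(1-D)\,w(S)\qquad\text{for all }S\in\mathcal S. \tag{5}
$$

*(b) Let the source be Gaussian, $w\in\mathrm{TH}(G)$, and $q=\lfloor2^{R/\Delta}\rfloor$. Then the distortions*

$$
D_S=1-(1-4/q)(1-D)\,w(S)
$$

*are achievable at minimum storage.*

The nonempty subsets of $S$ form a clique, so $w(S)\le1$. The two bounds therefore differ by at most $4/q$ in each distortion. Thus (5) describes the Gaussian region exactly in the limit $R\to\infty$. This covers $R_f\to\infty$ with $D$ fixed, and also $D\to0$ with no other data. Some condition on $R$ is needed in (b), since $D_S\ge2^{-2|S|R}$.

*Proof of (a).* For random vectors in $\mathbb R^l$ put $\langle A,A'\rangle=\frac1lE[A\cdot A']$, with norm $\|\cdot\|$. Given a hint $Q$, define

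$$
A=E[X^l|M],\qquad A_S=E[X^l|M_S,Q],\qquad e(Q)=\operatorname{Lim}\sum_{S\in\mathcal S\cup\{\emptyset\}}\|A_S\|^2 .
$$

Since $Q-M-X^l$ is a Markov chain, $\langle A,A_S\rangle=\|A_S\|^2$. We also have

$$
\operatorname{Lim}\|A\|^2\le1-D,\qquad \operatorname{Lim}\|A_\emptyset\|^2=0,\qquad \operatorname{Lim}\|A_S\|^2\ge1-D_S. \tag{6}
$$

The first two relations follow from (2) and from $I(X^l;Q)\le I(M;Q)$, by the rate-distortion converse. Here we use that $R(\cdot)$ is continuous and strictly decreasing on $(0,1]$, with $R(1)=0$. The third holds because $A_S$ is at least as good an estimate as the output of the decoder for $S$.

The quantity $e(Q)$ is bounded. Fix $\gamma>0$ and choose a hint for which it is within $\gamma^2$ of its supremum over all hints. Let $S,T\in\mathcal S\cup\{\emptyset\}$ lie in a common recovery set $B$, and put $K=S\cap T$. We claim that

$$
\operatorname{Lim}\big|\langle A_S,A_T\rangle-\|A_K\|^2\big|\le\gamma. \tag{7}
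$$

Resample $M_{B\setminus S}$ as in Lemma 4. Let $\tilde A_T$ be the function $A_T$ evaluated at $(M_K,M'_{T\setminus S},Q)$, and let $A'_K=E[X^l|M_K,Q']$. Then

$$
\begin{aligned}
\langle A_S,A_T\rangle-\|A_K\|^2&=\langle A_S-A_K,\;A_T-A_K\rangle\\
&=\langle A_S-A_K,\;\tilde A_T-A_K\rangle\\
&=\langle X^l-A_K,\;\tilde A_T-A_K\rangle\\
&=\langle A'_K-A_K,\;\tilde A_T-A_K\rangle .
\end{aligned}
$$

The second line uses the equality of laws. The third holds because $M'_{B\setminus S}$ is independent of $X^l$ given $(M_S,Q)$. The fourth holds because $\tilde A_T-A_K$ is a function of $(M_K,Q')$.

Now $\|\tilde A_T-A_K\|=\|A_T-A_K\|\le1$, and $\|A'_K-A_K\|^2=\|A'_K\|^2-\|A_K\|^2$. No term of $e$ decreases when $Q$ is replaced by $Q'$, so

$$
\operatorname{Lim}\|A'_K-A_K\|^2\le e(Q')-e(Q)\le\gamma^2 .
$$

The Cauchy–Schwarz inequality gives (7).

Take the limit of the Gram matrix of $A$ and the $A_S$, first in $l$ and then along a sequence $\gamma\to0$. The limit is the Gram matrix of Euclidean vectors $\mathbf a$ and $\mathbf a_S$. By (6) they satisfy

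$$
|\mathbf a|^2\le1-D,\qquad \mathbf a_\emptyset=0,\qquad \langle\mathbf a,\mathbf a_S\rangle=|\mathbf a_S|^2\ge1-D_S .
$$

By (7), $\langle\mathbf a_S,\mathbf a_T\rangle=|\mathbf a_{S\cap T}|^2$ whenever $S\cup T$ lies in a recovery set. As in Hoeffding's decomposition [17], put

$$
\mathbf b_T=\sum_{K\subseteq T}(-1)^{|T\setminus K|}\mathbf a_K,\qquad\text{so that}\qquad \mathbf a_S=\sum_{\emptyset\neq T\subseteq S}\mathbf b_T .
$$

If $S\cup T$ lies in a recovery set, then

$$
\langle\mathbf b_T,\mathbf a_S\rangle=\sum_{K\subseteq T}(-1)^{|T\setminus K|}|\mathbf a_{K\cap S}|^2 .
$$

When $T\not\subseteq S$ this sum is zero: choose $i\in T\setminus S$ and pair each $K\not\ni i$ with $K\cup\{i\}$. Of two adjacent sets, one is not contained in the other, say $T\not\subseteq T'$. Then $\mathbf b_T$ is orthogonal to every $\mathbf a_S$ with $S\subseteq T'$, and hence to $\mathbf b_{T'}$. For the same reason,

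$$
|\mathbf b_T|^2=\langle\mathbf b_T,\mathbf a_T\rangle=\sum_{K\subseteq T}(-1)^{|T\setminus K|}|\mathbf a_K|^2=\langle\mathbf b_T,\mathbf a\rangle .
$$

After division by $\sqrt{1-D}$, the vectors $\mathbf a$ and $\mathbf b_T$ satisfy (4) with $w_T=|\mathbf b_T|^2/(1-D)$. Finally, $1-D_S\le|\mathbf a_S|^2=(1-D)w(S)$. ∎

*Proof of (b).* Take vectors as in (4) with $|\mathbf a|=1$. Let $\mathbf N$ be a standard Gaussian vector in their space, and let $N_0$ be an independent standard Gaussian variable. Put

$$
\hat X=\sqrt{1-D}\,\langle\mathbf a,\mathbf N\rangle,\qquad X=\hat X+\sqrt D\,N_0,\qquad Y_T=\frac{\langle\mathbf b_T,\mathbf N\rangle}{\sqrt{w_T}},
$$

where $T$ ranges over the sets in $\mathcal S$ with $w_T>0$. Each $Y_T$ is standard Gaussian, and $E[XY_T]=c_T:=\sqrt{(1-D)w_T}$. Within one recovery set the $Y_T$ are pairwise uncorrelated. Being jointly Gaussian, they are independent.

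Divide the real line into $q$ intervals of equal Gaussian probability, and let $V_T$ be the interval that contains $Y_T$. All other $V_T$ are constant. Then $X-\hat X-V$ is a Markov chain, so $I(X;\hat X,V)=\frac12\log\frac1D=R(D)$. Also $\Delta\log q\le R$. Proposition 3 therefore applies at the rate (3).

Let $\bar Y_T=E[Y_T|V_T]$ and $\varepsilon_q=E(Y_T-\bar Y_T)^2$. Then $E\bar Y_T^2=1-\varepsilon_q$ and $E[X\bar Y_T]=c_T(1-\varepsilon_q)$. By independence,

$$
E\Big(X-\sum_{T\subseteq S}c_T\bar Y_T\Big)^2=1-(1-\varepsilon_q)(1-D)\,w(S).
$$

It remains to show that $\varepsilon_q\le4/q$. Let $\phi$ and $\Phi$ be the Gaussian density and distribution function. The function $\phi(\Phi^{-1}(u))$ is concave, so it is at least $\sqrt{2/\pi}\min(u,1-u)$. An interval with $j\ge1$ intervals between it and the nearer end of the line thus has length at most $\sqrt{\pi/2}/j$. The conditional variance on it is at most $\pi/(8j^2)$. A standard Gaussian conditioned on a half-line has variance at most one. Hence

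$$
\varepsilon_q\le\frac1q\Big(2+2\sum_{j\ge1}\frac{\pi}{8j^2}\Big)<\frac4q .\qquad\blacksquare
$$

We add two remarks.

- A set $S$ that lies in no recovery set adds no further constraint in the limit. By (2), its distortion is at least $D$. In the Gaussian case, taking $V_S$ to be a quantization of $\hat X$ brings it arbitrarily close to $D$ for large $R$, and does not affect the hypotheses on recovery sets.
- Repair enters (a) only through the first bound in (6). Without repair, (a) holds with the factor $1-D$ replaced by 1. As $D\to0$, the same body therefore gives the region of ordinary Gaussian multiple descriptions with no excess rate on each set in $\mathcal B$.

The code of Proposition 3 is also optimum for discrete sources, when there is enough other data.

**Theorem 6 (Finite alphabets).** *Consider the finite setting. Let $\mathcal D$ be the set of $(D_S)$ that are achievable at minimum storage for some $R_f\ge0$. Let $\mathcal D^*$ be the set of $(D_S)$ for which there are finite-valued variables $W$, $\hat X$ and $V=(V_T)_{T\in\mathcal S}$ such that:*

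1. *$W$ is independent of $X$, $I(X;\hat X,V|W)\le R(D)$, and $E\,d(X,\hat X)\le D$;*
2. *given $W$, for each $B\in\mathcal B$ the variables $V_T$, $T\subseteq B$, are independent and uniform;*
3. *$E\,d_S(X,g_S(W,V_{\subseteq S}))\le D_S$ for some functions $g_S$.*

*Then $\mathcal D$ and $\mathcal D^*$ have the same closure.*

We outline the converse here and give the proof in Appendix B. It repeats the increment argument above with conditional entropy in place of squared error. This produces single-letter variables that are nearly independent on each recovery set. They are then made exactly independent on all the overlapping sets at once. We do not have cardinality bounds for the $V_T$.

### A. Example: any $k$ out of $n$ nodes

Let $\mathcal B$ consist of all $k$-subsets. For symmetric constraints, the outer bound can be met at every rate.

**Corollary 7.** *In the quadratic setting, let $\mathcal B$ consist of all $k$-subsets, and let $D_S=D_{|S|}$. For every source and every $R_f\ge0$, the distortions are achievable at minimum storage if and only if*

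$$
D_j\ge1-\frac jn(1-D),\qquad j=1,\ldots,k-1 .
$$

*Proof.* Take $w$ from Theorem 5(a). Let $\bar w_j$ be the average of $w(S)$ over $|S|=j$, with $\bar w_0=0$. Fix $j\le k-1$ and a set $K$ of size $j-1$. The nonempty sets that have at most one element outside $K$ form a clique, because the union of two of them has at most $j+1\le k$ elements. Therefore

$$
w(K)+\sum_{i\notin K}\big(w(K\cup\{i\})-w(K)\big)\le1 .
$$

Averaging over $K$ gives $(n-j+1)\bar w_j\le1+(n-j)\bar w_{j-1}$. By induction $\bar w_j\le j/n$, and (5) gives the bound.

For achievability we use systematic striping, as in [10]. Cut the source block into $n$ equal parts and compress each at distortion $D$. Cut each compressed part into $k$ pieces, and encode the $nk$ pieces with a systematic $(n^2,nk)$ MDS code. Node $i$ stores the $k$ pieces of part $i$ and $n-k$ parity pieces. The file $F$ is stored with a separate $(n,k)$ MDS code. The rate is (3), any $k$ nodes recover everything, and any $j$ nodes reproduce a fraction $j/n$ of the samples at distortion $D$. ∎

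For the three-node Gaussian example of [1], the total rate $\frac14\log\frac1{D_2}$ is thus sufficient if and only if $D_1\ge(2+D_2)/3$.

Without symmetry, time sharing can be suboptimum even here. Let $(n,k)=(5,3)$, let the source be Gaussian, and suppose that users contact one of the five neighboring pairs $\{i,i+1\}$ on a ring. In $G$, a single node is adjacent to every other vertex, and two pairs are adjacent when they intersect. A stable set serves at most two of the five pairs, so time sharing gives an average $w(S)$ of at most $2/5$.

The five pairs form a pentagon in $G$. We may therefore give each the weight $1/\sqrt5$ and all other sets the weight zero. This is optimum. Indeed, if the single nodes have total weight $s$, then removing their vectors from $\mathbf a$ shows that the five pairs have total weight at most $\sqrt5(1-s)$. The sum of the five values $w(S)$ is then at most $2s+\sqrt5(1-s)\le\sqrt5$. As $R_f\to\infty$, the best common distortion of the five pairs tends to $1-(1-D)/\sqrt5$.

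## V. Conclusion

At the storage of an ordinary erasure code, and in the limit of large node rates, the distortions available from a Gaussian source are given by a semidefinite program. Systematic striping is optimum for squared error in the fully symmetric case. Otherwise it can be necessary to correlate the information held by sets of nodes that do not lie in a common recovery set, and the gain over time sharing can be unbounded. We have not determined the asymmetric region at a fixed finite rate, or how much extra storage is needed outside the region.

## Appendix A: Proof of Proposition 3

It is enough to treat finite alphabets. In the quadratic setting, replace $\hat X$ by a fine finite quantization. Replace $X$ by its conditional mean $X'$ on a fine finite partition, and let the encoder see only $X'^{\,l}$ and $F$. The mutual information does not increase, and the single-letter distortions change by arbitrarily little. The distortion of a code for $X$ exceeds its distortion for $X'$ by exactly $E(X-X')^2$.

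### A. Codebook generation

Regard $V_T$ as an integer modulo $q_T$. Using fresh randomness, draw shares $(V_{T,i})_{i\in T}$ uniformly subject to $\sum_{i\in T}V_{T,i}=V_T$. Put $Z_i=(V_{T,i})_{T\ni i}$. Its alphabet $\mathcal Z_i$ has at most $2^R$ elements. Also

$$
I(X;\hat X,Z_{I_n})=I(X;\hat X,V)=:I_0 .
$$

For each $B\in\mathcal B$, the tuple $Z_B$ is uniform. To see this, note that if $T\not\subseteq B$, then $B$ misses a share of $V_T$. The shares it does see are uniform and independent of $V$ and of the shares of the other variables. The $V_T$ with $T\subseteq B$ are independent and uniform, and so are all their shares.

Fix $\delta>0$. For each value $f$ of the file and each $m\le\lceil2^{l(I_0+\delta)}\rceil$, independently draw a codeword $(\hat X^l,Z_{I_n}^l)$ with i.i.d. letters. Attach to it independent pads $P_1,\ldots,P_n$, with $P_i$ uniform on $\lceil2^{l(R+2\delta)}/|\mathcal Z_i|^l\rceil$ values.

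### B. Encoding

Given $(X^l,F)$, choose the first $m$ for which codeword $(F,m)$ is jointly typical with $X^l$. If there is none, choose $m=1$. Node $i$ stores the pair $(Z_i^l,P_i)$ of this codeword. Its rate is $R+2\delta+o(1)$.

### C. Decoding and repair

A set $S$ adds the shares to obtain $V_T^l$ for every $T\subseteq S$, and applies its reproduction function letter by letter. A recovery set looks for a unique codeword that agrees with its contents. That codeword gives $F$, the reproduction $\hat X^l$, and the contents of every other node.

### D. Analysis of error

By the covering lemma [20], a typical codeword exists with probability tending to one.

Fix $B$ and an index $(f',m')$. If a typical codeword with a different index is chosen, the same codeword would be chosen with $(f',m')$ deleted from the codebook. The latter choice is independent of codeword $(f',m')$, whose contents on $B$ are uniform on at least $2^{lk(R+2\delta)}$ values. By the union bound, the probability that a typical codeword is chosen and another agrees with it on $B$ is at most

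$$
4\cdot2^{l(R_f+I_0+\delta)}\,2^{-lk(R+2\delta)}\to0 .
$$

Hence some fixed codebooks have error probability tending to zero. When there is no error, repair is exact, and joint typicality gives the distortions up to an arbitrarily small amount. The distortion measures are bounded, so letting $\delta\to0$ completes the proof. ∎

## Appendix B: Proof of Theorem 6

For achievability, choose $R$ large and apply Proposition 3 for each value $z$ of $W$, with file rate $kR-I(X;\hat X,V|W=z)\ge0$. Condition 1 and the convexity of $R(\cdot)$ force $I(X;\hat X,V|W)=R(D)$. Time sharing over $z$ thus gives $R_f=kR-R(D)$, which is minimum storage.

For the converse, fix a sequence of codes at minimum storage and a number $\eta>0$.

### A. Choice of the hint

Let $t$ be uniform on $\{1,\ldots,l\}$ and independent of everything else. An *$S$-feature* for a hint $Q$ is a sequence of functions of $(t,M_S,Q)$ with values in a finite set that does not depend on $l$.

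Start with a constant hint. Let $U_S$ be the $t$-th letter of the reproduction from $M_S$. Go through the sets $S\in\mathcal S$ in order of decreasing size. At $S$, put

$$
h_S=\inf\operatorname{Lim}H\big(U_S\,\big|\,t,Q',(\varphi_K)_{\emptyset\ne K\subsetneq S}\big).
$$

The infimum is over all hints $Q'$ that determine the current hint and all $K$-features $\varphi_K$ for $Q'$. Choose them within $\eta$ of the infimum. Make $Q'$ the current hint, and append $\varphi_K$ to $U_K$. Later steps do not change $U_S$.

Let $Q$ be the final hint. Put $W=(t,Q)$ and $L_S=(U_K)_{\emptyset\ne K\subsetneq S}$. Then

$$
\operatorname{Lim}H(U_S|W,L_S)\le h_S+\eta .
$$

Fix a recovery set $B\supseteq S$, and let $O_S$ collect all $U_T$ with $T\subseteq B$ and $T\not\supseteq S$. Resample $M_{B\setminus S}$ as in Lemma 4. This does not change the law of $(U_S,W,O_S)$. After resampling, each $U_T$ in $O_S$ is a function of $t$, the new hint, and $M_{T\cap S}$, where $T\cap S\subsetneq S$. Conditioning also on the new hint can only reduce entropy, so the definition of $h_S$ gives $\operatorname{Lim}H(U_S|W,O_S)\ge h_S$. Since $O_S$ includes $L_S$,

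$$
\operatorname{Lim}I(U_S;O_S|W,L_S)\le\eta. \tag{8}
$$

### B. Single-letter variables

For each value of $(W,L_S)$, divide $[0,1]$ into intervals whose lengths are the conditional probabilities of the values of $U_S$. Using fresh randomness, draw $V_S$ uniformly from the interval of the value that occurred. Then $V_S$ is uniform and independent of $(W,L_S)$, and $U_S$ is a function of $(W,L_S,V_S)$. By induction, $U_S$ is a function of $(W,V_{\subseteq S})$.

List the sets of $\mathcal S$ contained in $B$ in order of increasing size. Let the subscript $<S$ refer to the sets that precede $S$. Then

$$
\begin{aligned}
I(V_S;V_{<S}|W)&\le I(V_S;U_{<S}|W)\\
&=I(V_S;U_{<S}|W,L_S)\le I(U_S;O_S|W,L_S).
\end{aligned}
$$

By (8) and the chain rule, the conditional divergence of $(V_T)_{T\subseteq B}$ from the uniform law, given $W$, has limit at most $|\mathcal S|\eta$.

Put $X=X_t$, and let $\hat X$ be the $t$-th letter of the reproduction from one fixed recovery set. The source is i.i.d. and $Q-M-X^l$ is a Markov chain, so

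$$
I(X;W)\le\tfrac1lI(M;Q),\qquad I(X;\hat X,V,W)\le\tfrac1lI(X^l;M).
$$

Given $\delta>0$, choose $\eta$ small and then fix a suitable $l$. Keep only finitely many binary digits of each $V_T$, enough to determine all the $U_S$ with probability close to one. By (2) and Pinsker's inequality, we obtain finite-valued variables with these properties:

- $I(X;W)\le\delta$ and $I(X;\hat X,V|W)\le R(D)+\delta$;
- all distortion constraints hold within $\delta$;
- for each $B$, the law of $(V_T)_{T\subseteq B}$ given $W$ is within $\delta$ of uniform in $\ell_1$, on average over $W$.

### C. Exact independence

The alphabets of the $V_T$ grow as $\delta\to0$, so we need a correction that does not depend on their size. For binary variables, corrections of this kind go back to [19]. Call the set of coordinates $\{T\in\mathcal S:T\subseteq B\}$ a *face*.

**Lemma 8.** *There is a function $\theta(\delta)$, depending only on $\mathcal B$ and tending to zero with $\delta$, with the following property. Let $P$ be a law on a product of finite sets indexed by $\mathcal S$, and suppose that every face marginal is within $\delta$ of uniform in $\ell_1$. Then there is a law $P'$ with $\|P'-P\|_1\le\theta(\delta)$ whose face marginals are all uniform.*

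*Proof.* Let $\lambda$ be the uniform law. Put $\nu=P-\lambda$ and $\mu=P+\lambda$, so that $|\nu|\le\mu$. Put $b=|\mathcal B|$ and fix a positive integer $m$. A *cell* is a set obtained by fixing the coordinates in one face.

We first damp $\nu$ so that it is small on every cell. Call a cell $c$ bad if $|\nu(c)|>\lambda(c)/m$, and let $E_0$ be the union of the bad cells. Then $\mu(E_0)\le(2m+1)b\delta$. Form $E_{j+1}$ by adding to $E_j$ every cell with $\mu(c\cap E_j)>\mu(c)/m$. Then $\mu(E_{j+1})\le(1+bm)\mu(E_j)$. Put

$$
g=\frac1m\sum_{j=0}^{m-1}\mathbf 1_{E_j^c},\qquad \nu'=g\nu .
$$

On a bad cell, $\nu'$ vanishes. Any other cell has $\mu(c)\le3\lambda(c)$. For such a cell, $|\nu(c\setminus E_j)|\le4\lambda(c)/m$ as long as $\mu(c\cap E_j)\le\mu(c)/m$. At the first $j$ where this condition fails, $|\nu(c\setminus E_j)|\le3\lambda(c)$. For all later $j$ the set $c\setminus E_j$ is empty. Hence $|\nu'(c)|\le7\lambda(c)/m$ for every cell.

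We now cancel what is left. Let $\rho=d\nu'/d\lambda$. For a set $K$ of coordinates, let $\rho_K$ be the conditional expectation of $\rho$ given those coordinates, under $\lambda$. If $K$ lies in a face, then $|\rho_K|\le7/m$. Define

$$
\bar\rho=\sum_J\sum_{K\subseteq J}(-1)^{|J\setminus K|}\rho_K,
$$

where $J$ runs over all sets of coordinates that lie in a face, including the empty set. The inner sums are the Hoeffding components of $\rho$. Therefore $\bar\rho$ and $\rho$ have the same conditional expectation on every face. Also $|\bar\rho|\le\varepsilon:=7\cdot3^{|\mathcal S|}/m$. Put

$$
P'=\frac{\lambda+\nu'+(\varepsilon-\bar\rho)\lambda}{1+\varepsilon}.
$$

This is nonnegative, because $\lambda+\nu'=(1-g)\lambda+gP$. Its face marginals are uniform, and

$$
\|P'-P\|_1\le\mu(E_m)+3\varepsilon\le(1+bm)^m(2m+1)b\delta+3\varepsilon .
$$

Let $m$ tend to infinity sufficiently slowly as $\delta\to0$. ∎

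### D. Completion of the proof

In this subsection $o(1)$ refers to $\delta\to0$.

For each value of $W$, apply Lemma 8 to the conditional law of $V$. Replace $V$ by a variable with the corrected law, generated from $(V,W)$ by a maximal coupling. By Markov's inequality, $V$ changes with probability $o(1)$. In the same way, replace $X$ by a variable generated from $(X,W)$ whose conditional law given $W$ is exactly the source law. Neither change increases $I(X;\hat X,V|W)$, and the distortions change by $o(1)$. Condition 2 now holds, and $W$ is independent of $X$.

It remains to remove the slack in condition 1. Let $\kappa_W$ be the channel from $X$ to $\hat X$ given $W$. For a channel $\kappa$, let $I(\kappa)$ and $d(\kappa)$ be its mutual information and distortion. We have $E\,d(\kappa_W)\le D+o(1)$, so convexity and continuity of $R(\cdot)$ give $E\,I(\kappa_W)\ge R(D)-o(1)$. It follows that

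$$
E\,I(\kappa_W)\to R(D),\qquad I(X;V|\hat X,W)\to0. \tag{9}
$$

The channels form a compact set. Along a sequence $\delta\to0$, the law of $\kappa_W$ therefore converges to the law of a random channel $\kappa$ with $E\,I(\kappa)=R(D)$ and $E\,d(\kappa)\le D$. We can couple $\kappa$ with $W$ so that $E\|\kappa-\kappa_W\|\to0$.

Given $(W,\kappa)$, draw the source letter and pass it through $\kappa$ to obtain $\hat X'$. Couple $\hat X'$ maximally with a variable $\hat X''$ that has the old law of $\hat X$ given $W$. Then draw $V$ from its old conditional law given $(\hat X,W)$, evaluated at $\hat X''$.

The law of $V$ given $(W,\kappa)$ is its old law given $W$, and $X-\hat X'-V$ is a Markov chain given $(W,\kappa)$. Conditions 1 and 2 thus hold exactly, with time-sharing variable $(W,\kappa)$ and reproduction $\hat X'$. By (9) and Pinsker's inequality, the law of $(X,W,V)$ has changed by $o(1)$. Condition 3 therefore holds with $D_S+o(1)$. Carathéodory's theorem reduces $(W,\kappa)$ to finitely many values without changing the conditional mutual information or the distortions. Hence $(D_S)$ lies in the closure of $\mathcal D^*$. ∎
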